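# Convergence of Meta Learning via Minibatch Proximal Update: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Zhou, Yuan, Xu, Yan and Feng for Meta-MinibatchProx, which has a convex part and a non-convex part. Existing analyses first show that the meta-gradient is Lipschitz continuous. This step can be skipped: inserting one test point into the intra-task problem gives both the meta-gradient formula and the descent inequality with the required constant. We thereby prove the non-convex part at full strength, with one constant halved, using neither Hessians nor derivatives of the intra-task solution. The convex part cannot be proved as stated, because it is false: a one-dimensional example violates both of its inequalities. We prove a corrected version from the same one-step estimate as the non-convex part.

## 1 Introduction

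Meta-learning uses a collection of observed tasks to make a new task learnable from few samples. Meta-MinibatchProx [1] does this by learning a prior $w$ towards which every task is regularized. Each iteration approximately solves a minibatch of regularized tasks and moves $w$ towards the average solution. The main convergence result, Theorem 1 of [1], asserts a rate of $\mathcal O(1/S)$ after $S$ iterations for convex losses, and $\mathcal O(1/\sqrt S)$ for smooth non-convex losses.

The published proof differentiates the intra-task solution with respect to $w$. It obtains the meta-gradient by the chain rule and the meta-Hessian by inverting a matrix, although the theorem does not assume second derivatives. Two further lemmas concern strong convexity, and two separate SGD computations follow. Yet SGD needs only a quadratic *upper* bound on its objective. The meta-loss is a minimum, so any test point bounds it from above.

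**Our contributions.** When the prior moves by $z$, we move the old intra-task solution by $tz$ and use it as the test point. The linear term of the resulting bound does not depend on $t$. The best $t$ gives the curvature $\lambda L/(\lambda+L)$ that appears in [1], where $\lambda$ is the regularization constant and $L$ is the smoothness constant. This substitution replaces both the chain-rule lemma and the Hessian lemma. The non-convex part then follows by telescoping, under the original assumptions and with the original step sizes.

We also disprove the convex part. For that part we therefore fall short of the published statement, as any correct proof must. We recover its rate, with the same constant $\alpha$, under a curvature assumption on the meta-objective and a matching step size.

## 2 Related Work

**Optimization of averaged Moreau envelopes.** The closest analyses after [1] are those of Dinh et al. [2] for federated learning, Mishchenko et al. [3] for first-order meta-learning, and Toghani et al. [4] for reinforcement learning. They treat other noise and inexactness models, and all pass through a Lipschitz constant for the meta-gradient. The non-convex theorems of [2] and [3] require $\lambda\ge\sqrt{8L^2+1}$ and $\lambda\ge4L$ respectively. The argument of [4] covers every $\lambda>L$, but it differentiates the intra-task solution and uses the constant $\lambda L/(\lambda-L)$. That Lipschitz constant is sharp (Sec. 4.2) and diverges as $\lambda\downarrow L$, so it does not yield the bound stated in [1]. For $\mu$-strongly convex losses, the correct modulus $\lambda\mu/(\lambda+\mu)$ of the meta-loss is recorded in [2, 3]. We know of no earlier counterexample to the convex statement of [1].

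**Test points, semiconcavity, and inexact SGD.** Our ingredients are classical, and the simplification lies in how few are needed. That infimal convolution preserves quadratic upper bounds belongs to the theory of semiconcave functions [5, 6]. The test point with $t=0$ is used by Davis and Drusvyatskiy [7]. The telescoping follows Ghadimi and Lan [8] in the non-convex case and the weighting idea of [9] in the convex case. We handle inner errors as in [1]; see also [10]. Our counterexample adapts the observation of Nemirovski et al. [11] that steps of order $1/s$ are slow when curvature is overestimated. None of these results is invoked in our proofs.

## 3 Convergence of Meta-Learning via Minibatch Proximal Update

This section fixes the notation, recalls the published claims and states our results.

### 3.1 Meta-Problem Formulation

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be differentiable task losses, written $\mathcal L_{D_{T_i}}$ in [1]. For $\lambda>0$, the meta-objective is
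$$F(w)=\frac1n\sum_{i=1}^n\phi_i(w),\qquad \phi_i(w)=\min_u g_{i,w}(u),\qquad g_{i,w}(u)=f_i(u)+\frac\lambda2\|u-w\|^2 .$$
As in [1], $w^*$ is a minimizer of $F$, assumed to exist.

**Definition 1** (Strong convexity and smoothness). A differentiable function $f$ is $\rho$-strongly convex if $\langle\nabla f(u)-\nabla f(u'),u-u'\rangle\ge\rho\|u-u'\|^2$ for all $u,u'$. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz. In the latter case, integration along a segment gives $f(u+z)\le f(u)+\langle\nabla f(u),z\rangle+\frac L2\|z\|^2$.

There are two settings.

- In the *convex setting*, each $f_i$ is convex, and we put $\rho=\lambda$.
- In the *non-convex setting*, each $f_i$ is $L$-smooth with $0<L<\lambda$, and we put $\rho=\lambda-L$.

In both, $g_{i,w}$ is $\rho$-strongly convex and so has a unique minimizer $p_i(w)$. Its optimality condition reads
$$G_i(w):=\lambda\big(w-p_i(w)\big)=\nabla f_i\big(p_i(w)\big).\tag{1}$$
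Write $\bar p=\frac1n\sum_ip_i$ and $G=\frac1n\sum_iG_i$. Put $M=\lambda L/(\lambda+L)$ for $L$-smooth losses, and $M=\lambda$ when smoothness is not assumed.

---

**Algorithm 1** SGD for Meta-MinibatchProx [1]

From a deterministic starting point, repeat until $w^S$ is reached:

1. Draw a uniformly random minibatch $I_s$ of $b_s$ tasks, independently of the past.
2. For each $i\in I_s$, find any $u_i^s$ with $\|\nabla g_{i,w^s}(u_i^s)\|^2\le\epsilon$.
3. Set $w^{s+1}=w^s-\eta_s\lambda\big(w^s-\frac1{b_s}\sum_{i\in I_s}u_i^s\big)$.

---

We need the moment assumption of [1] only at the iterates and on average over tasks:
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\|p_i(w^s)-w^s\|^2\Big]\le\sigma^2\qquad(s<S).\tag{2}$$

### 3.2 Stochastic Gradient Meta-Optimization

The analysis rests on the following lemma, proved in Appendix B.2.

**Lemma 1.** *In either setting, for all $w,z$,*
$$F(w+z)\le F(w)+\langle G(w),z\rangle+\frac M2\|z\|^2.\tag{3}$$
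*Moreover, $F$ is differentiable and $\nabla F=G$.*

In the convex setting, [1] takes $\eta_s=2/(\lambda s)$ and $\epsilon=c/S$, and claims that
$$\mathbb E\|w^S-w^*\|^2\le\frac{\alpha}{\lambda^2S},\qquad \mathbb E\|\bar p(w^S)-w^S\|^2\le\frac{L^2\alpha}{(\lambda+L)^2S},\tag{4}$$
where
$$\alpha=\frac{8S\lambda^2\sigma^2}{S-1}+c\Big(1+\frac8{S-1}\Big).$$
This step size is undefined at $s=0$, so we start from $w^1$ whenever steps of order $1/s$ are used, and from $w^0$ otherwise. Sec. 4.1 refutes (4). Our main theorem gives its replacement together with the non-convex result.

**Theorem 1.** *Assume (2), and let $c\ge0$.*

*(1) Convex setting, corrected. Suppose that for some $m>0$ the iterates satisfy*
$$\langle\nabla F(w^s),w^s-w^*\rangle\ge m\|w^s-w^*\|^2,\tag{5}$$
*as they do if $F$ is $m$-strongly convex. Take $\eta_s=2/(ms)$, $\epsilon=c/S$ and $S\ge2$. Then*
$$\mathbb E\|w^S-w^*\|^2\le\frac{\alpha}{m^2S}.$$
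*If the losses are also $L$-smooth, then*
$$\mathbb E\|\bar p(w^S)-w^S\|^2\le\frac{L^2\alpha}{(\lambda+L)^2m^2S}.$$

*(2) Non-convex setting. Take $\epsilon=c/\sqrt S$ and $\eta_s=\sqrt{\Delta/(\gamma S)}$, where*
$$\Delta=F(w^0)-F(w^*),\qquad\gamma=\frac{\lambda^3L}{\lambda+L}\Big(\sigma^2+\frac{c}{\sqrt S(\lambda-L)^2}\Big)>0.$$
*Then*
$$\min_{0\le s<S}\mathbb E\|\nabla F(w^s)\|^2=\lambda^2\min_{0\le s<S}\mathbb E\|\bar p(w^s)-w^s\|^2\le\frac1{\sqrt S}\Big[4\sqrt{\Delta\gamma}+\frac{c\lambda^2}{(\lambda-L)^2}\Big].$$

The proof is in Appendix B.3. Part (2) implies the non-convex statement of [1], whose last term has $2c$ in place of $c$.

In part (1), formally putting $m=\lambda$ gives the first bound of (4), and the second bound divided by $\lambda^2$. The discrepancy arises because the convex proof in [1] identifies $\|\nabla F(w)\|$ with $\|\bar p(w)-w\|$, dropping a factor $\lambda$. Appendix A verifies the hypotheses of part (1) for strongly convex losses. It also gives a guarantee that holds under the original convex hypotheses.

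## 4 Counterexamples

We give two examples, each with one task and $d=1$.

### 4.1 Results on a Convex Task

**Theorem 2.** *Let $0<L<\lambda/3$ and $\kappa=L/(\lambda+L)<1/4$. Consider the convex, $L$-smooth loss*
$$f(u)=\begin{cases}Lu^2/2,&|u|\le1,\\ L(|u|-1/2),&|u|>1.\end{cases}$$
*Then $w^*=0$ is the unique minimizer of $F$, and $|p(w)-w|\le\sigma:=L/\lambda$ for every $w$. With exact inner solutions, $w^1=1$ and $\eta_s=2/(\lambda s)$, Algorithm 1 satisfies*
$$|w^S-w^*|^2\ge\tfrac14S^{-4\kappa},\qquad|p(w^S)-w^S|^2\ge\tfrac{\kappa^2}4S^{-4\kappa}\qquad(S\ge2).$$
*Hence, for every $c\ge0$, both inequalities in (4) fail for all large $S$.*

The proof is in Appendix C, which also shows that the failure does not depend on our indexing convention. Since $\kappa$ can be arbitrarily small, these step sizes guarantee no fixed polynomial rate for convex losses.

The error in [1, Appendix B.3] is the assertion that $f_i(u)+\frac\lambda2\|u-w\|^2$ is jointly $\lambda$-strongly convex in $(u,w)$. The penalty does not change when $u$ and $w$ are translated together, so it supplies no curvature in those directions.

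### 4.2 Results on a Non-Convex Task

Take $f(u)=L\cos u$ with $\lambda>L$. This loss meets the hypotheses of Theorem 1(2) with $\sigma=L/\lambda$ and $w^*=\pi$. Equation (1) becomes $w=p-(L/\lambda)\sin p$. Thus $p(0)=0$ and $p'(0)=\lambda/(\lambda-L)$, so
$$F''(0)=\lambda\big(1-p'(0)\big)=-\frac{\lambda L}{\lambda-L}.$$
Therefore $F$ need not be $M$-smooth, contrary to [1, Lemma 4]. For twice continuously differentiable losses, the Hessian formula there does give the one-sided bound (3), which is all that the non-convex argument uses. Lemma 1 gives this bound directly for every $L$-smooth loss.

## 5 Conclusion

One test point and one SGD estimate prove the non-convex guarantee for Meta-MinibatchProx over the whole range $\lambda>L$. The published convex guarantee is false. The same SGD estimate restores its $\mathcal O(1/S)$ rate when the meta-objective has positive curvature and the step size is matched to it.

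## A More Theoretical Results

The following complements are proved in Appendix B.4. The proof of Theorem 1 does not use them.

**Theorem 3.** *(1) If each $f_i$ is $\mu$-strongly convex with $\mu>0$, then (5) holds with $m=\lambda\mu/(\lambda+\mu)$. For the parameters of Theorem 1(1), condition (2) then holds with some $\sigma$ independent of $S$.*

*(2) Suppose only that each $f_i$ is convex and differentiable and that (2) holds. Take $\epsilon=c/\sqrt S$, $\gamma'=\lambda(\lambda^2\sigma^2+\epsilon)>0$ and $\eta_s=\sqrt{\Delta/(\gamma'S)}$. Then*
$$\min_{0\le s<S}\mathbb E\|\nabla F(w^s)\|^2\le\frac{4\sqrt{\Delta\gamma'}+c}{\sqrt S}.$$

## B Proof of the Results in Sec. 3.2 and Appendix A

### B.1 Auxiliary Lemma

Since $g_{i,w}$ is $\rho$-strongly convex and its gradient vanishes at $p_i(w)$, Cauchy–Schwarz gives $\rho\|u-p_i(w)\|\le\|\nabla g_{i,w}(u)\|$ for every $u$. Apply this to $u=u_i^s$, and to $u=p_i(w')$, where the gradient equals $\lambda(w'-w)$ by (1). We get
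$$\|u_i^s-p_i(w^s)\|\le\frac{\sqrt\epsilon}\rho,\qquad\|p_i(w')-p_i(w)\|\le\frac\lambda\rho\|w'-w\|.\tag{6}$$
In particular, $G$ and $F$ are continuous and each iterate is a bounded random vector, so all expectations below are finite. Put
$$\delta=\lambda\sqrt\epsilon/\rho,\qquad B=\lambda^2\sigma^2+\delta^2.$$

**Lemma 2.** *Let $V$ and $h$ be continuous, let $K>0$, and suppose that $V(w+z)\le V(w)+\langle h(w),z\rangle+\frac K2\|z\|^2$ for all $w,z$. If $\langle h(w^s),G(w^s)\rangle\ge\|h(w^s)\|^2$, then*
$$\mathbb EV(w^{s+1})\le\mathbb EV(w^s)-\frac{\eta_s}2\big(\mathbb E\|h(w^s)\|^2-\delta^2\big)+KB\eta_s^2.\tag{7}$$

*Proof.* Write the step as $z=-\eta_s(\widehat G+e)$, where $\widehat G=\frac1{b_s}\sum_{i\in I_s}G_i(w^s)$. Uniform sampling gives $\mathbb E[\widehat G\mid w^s]=G(w^s)$. Jensen's inequality and (2) give $\mathbb E\|\widehat G\|^2\le\lambda^2\sigma^2$, and (6) gives $\|e\|\le\delta$. Hence $\mathbb E\|\widehat G+e\|^2\le2B$ and, with $h=h(w^s)$,
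$$\mathbb E\langle h,\widehat G+e\rangle\ge\mathbb E\big[\|h\|^2-\delta\|h\|\big]\ge\tfrac12\big(\mathbb E\|h\|^2-\delta^2\big).$$
Insert these two estimates into the upper bound for $V(w^s+z)$. $\square$

### B.2 Proof of Lemma 1

*Proof.* Let $p=p_i(w)$, and test the minimum defining $\phi_i(w+z)$ at $p+tz$:
$$\begin{aligned}\phi_i(w+z)&\le f_i(p+tz)+\frac\lambda2\|w-p+(1-t)z\|^2\\&\le\phi_i(w)+\big\langle t\nabla f_i(p)+(1-t)\lambda(w-p),\,z\big\rangle+\frac{Lt^2+\lambda(1-t)^2}2\|z\|^2.\end{aligned}$$
By (1), the inner product equals $\langle G_i(w),z\rangle$. The choice $t=\lambda/(\lambda+L)$ gives $Lt^2+\lambda(1-t)^2=M$. Without smoothness, take $t=0$, which needs no bound on $f_i$ and gives $M=\lambda$. Averaging over $i$ proves (3).

Exchanging $w$ and $w+z$ in (3) gives $F(w+z)-F(w)\ge\langle G(w+z),z\rangle-\frac M2\|z\|^2$. As $G$ is continuous, the two bounds yield $F(w+z)-F(w)=\langle G(w),z\rangle+o(\|z\|)$. $\square$

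### B.3 Proof of Theorem 1

*Proof.* **Non-convex setting.** If $\Delta=0$, then $\nabla F(w^0)=0$ and the bound is trivial. Otherwise apply Lemma 2 with $(V,h,K)=(F,G,M)$, as (3) permits. Note that $MB=\gamma$. Sum (7) over $0\le s<S$ with $\eta_s=\eta=\sqrt{\Delta/(\gamma S)}$, and use $F(w^S)\ge F(w^*)$:
$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|G(w^s)\|^2\le\frac{2\Delta}{\eta S}+2\gamma\eta+\delta^2=\frac1{\sqrt S}\Big[4\sqrt{\Delta\gamma}+\frac{c\lambda^2}{(\lambda-L)^2}\Big].$$
Since $\nabla F(w)=G(w)=\lambda(w-\bar p(w))$, this proves part (2).

**Convex setting.** Here $\delta^2=\epsilon$. By (5), Lemma 2 applies with $V(w)=\frac m2\|w-w^*\|^2$, $h(w)=m(w-w^*)$ and $K=m$. Put $a_s=m^2\mathbb E\|w^s-w^*\|^2-\epsilon$. Multiplying (7) by $2m$ gives $a_{s+1}\le(1-2/s)a_s+8B/s^2$, and therefore
$$s(s-1)a_{s+1}\le(s-1)(s-2)a_s+8B.$$
For $S\ge3$, summing over $2\le s\le S-1$ yields $a_S\le8B/(S-1)$.

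This also holds for $S=2$. In the notation of Lemma 2, $h(w^2)=(h(w^1)-2\widehat G)-2e$. Expanding the square and using (5) gives $\mathbb E\|h(w^1)-2\widehat G\|^2\le4\lambda^2\sigma^2$, so $a_2\le\mathbb E\|h(w^2)\|^2\le8B$.

Since $\epsilon+8B/(S-1)=\alpha/S$, the first bound follows. For the second, apply (3) at $w$ with $z=-G(w)/M$, and then at $w^*$, where $G$ vanishes:
$$\frac{\|G(w)\|^2}{2M}\le F(w)-F(w^*)\le\frac M2\|w-w^*\|^2.$$
Thus $\|\bar p(w)-w\|\le\frac L{\lambda+L}\|w-w^*\|$, and the second bound follows from the first. $\square$

### B.4 Proof of Theorem 3

*Proof.* (1) Now (6) holds with $\rho=\lambda+\mu$, so each $p_i$ is Lipschitz with constant $\lambda/(\lambda+\mu)=1-m/\lambda$. Let $x=w-w^*$. As $\bar p(w^*)=w^*$,
$$\langle G(w),x\rangle=\lambda\|x\|^2-\lambda\langle\bar p(w)-\bar p(w^*),x\rangle\ge m\|x\|^2.$$
This proves (5). Next put $r_s=\|w^s-w^*\|$ and $C=\max_i\|p_i(w^*)-w^*\|+\sqrt c/\lambda$. The update and (6) give
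$$r_{s+1}\le|1-\eta_s\lambda|\,r_s+\eta_s\lambda\big((1-m/\lambda)r_s+C\big).$$
For $s\ge2\lambda/m$, the right side equals $(1-\eta_sm)r_s+\eta_s\lambda C\le\max\{r_s,\lambda C/m\}$. The number of earlier steps does not depend on $S$. All iterates therefore lie in a ball independent of $S$, on which the continuous functions $\|p_i(w)-w\|$ are bounded.

(2) Repeat the non-convex argument of Appendix B.3 with $M=\rho=\lambda$, so that $\delta^2=\epsilon$ and $MB=\gamma'$. $\square$

## C Proof of the Results in Sec. 4.1

*Proof of Theorem 2.* The loss $f$ is nonnegative and vanishes only at $0$, so the same holds for $F$. Since $|f'|\le L$, equation (1) gives $|p(w)-w|\le L/\lambda$.

For $|w|\le1$, equation (1) is solved by $p(w)=(1-\kappa)w$. The iteration is therefore $w^{s+1}=(1-2\kappa/s)w^s$, and it stays in $(0,1]$. Bernoulli's inequality $(1-1/s)^{2\kappa}\le1-2\kappa/s$ gives
$$w^S=\prod_{s=1}^{S-1}\Big(1-\frac{2\kappa}s\Big)\ge(1-2\kappa)\prod_{s=2}^{S-1}\Big(1-\frac1s\Big)^{2\kappa}=\frac{1-2\kappa}{(S-1)^{2\kappa}}\ge\frac12S^{-2\kappa}.$$
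Also $|p(w^S)-w^S|=\kappa w^S$, which proves both lower bounds. The right sides of (4) are $\mathcal O(1/S)$, because $\alpha\le16\lambda^2\sigma^2+9c$. Since $4\kappa<1$, both inequalities fail for all large $S$.

Finally, suppose a step $s=0$ is included, with any finite $\eta_0$. The map $w\mapsto w-\eta_0G(w)$ is continuous and differs from the identity by a bounded function, so it maps $\mathbb R$ onto $\mathbb R$. Some $w^0$ therefore leads to $w^1=1$, and the same conclusion holds. $\square$
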